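# Freezing and Exact Accuracy of the Resampling-Markov Calibration Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampling-Markov algorithm minimizes an expected loss with $N$ particles and a growing number of simulations per particle. Its uniform convergence theorem assumes a mixing property that its Metropolis-Hastings step does not have. We determine what the algorithm does with that step. We assume a bounded loss that is random at the optimum, a unique nondegenerate interior minimum in a compact subset of $\mathbb R^m$, a uniform start, linear cooling, and mild regularity of the loss and the proposals. With high probability, no move is accepted after $O(\log N)$ iterations and the particles freeze at a random point. The time-uniform error for Lipschitz test functions nevertheless tends to zero. Its exact order is $N^{-1/2}$ for $m=1$, $\sqrt{\log N/N}$ for $m=2$ and $N^{-1/m}$ for $m\ge3$. The rescaled excess loss of the frozen point has an explicit exponential limit for $m=2$ and a Weibull limit for $m\ge3$. Finally, we let the constant that makes the utility positive grow, and we use scale-free proposals. The expected excess loss after $n$ iterations is then $O(n^{-1/2}\log^3 n)$, uniformly in $N$.

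*Keywords:* Calibration; Particle Systems; Simulated Annealing; Uniform Convergence; Branching Processes.

## 1. Introduction

Amzal, Ebguy and Roland [2] calibrate the historical and risk-neutral parameters of an option pricing model by minimizing an expected loss that can only be simulated. They subtract the loss from a constant $M$ to get a positive utility with mean $U$. Following Müller [18] and Amzal, Bois, Parent and Robert [1], they then sample from $U^n$ by attaching $n$ simulated scenarios to each particle.

For the resampling-Markov version of this method, Theorem 4.4 of [2] gives an error bound that is uniform in $n$. It assumes that the Markov steps mix uniformly. Section 4.5.2 of the same paper observes that the Metropolis-Hastings step lacks the density used to obtain such mixing. This leaves the following question.

**Problem 1.1. (Long-run output)** *Run the resampling-Markov algorithm forever, with $N$ particles and its Metropolis-Hastings step. Where do the particles end up, and how far is that from the optimum?*

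We answer it for linear cooling and a uniform start, under Assumption 2.1. The main requirements are a bounded, truly random loss and a unique nondegenerate minimum $\gamma^*$ in dimension $m$. With probability tending to one, the particles freeze at a single random point (Theorem 3.1). Theorems 4.1 and 4.2 describe this point as $N\to\infty$.

| Dimension | Distance to $\gamma^*$, and time-uniform Lipschitz error | Rescaled excess loss |
|---|---|---|
| $m=1$ | $N^{-1/2}$ | tight in $(0,\infty)$ |
| $m=2$ | $\sqrt{\log N/N}$ | exponential limit, with explicit mean |
| $m\ge3$ | $N^{-1/m}$ | Weibull limit, with shape $m/2$ |

The best initial particle is already at a distance of order $N^{-1/m}$ from $\gamma^*$. So for $m\ge3$, an infinite run improves on it by at most a constant factor. For $m\le2$, the run ends at a worse point.

The role of dimension two can be explained informally. A family of particles located at the optimum grows on average like $n^{m/2}$. It has a positive chance of surviving the resampling noise exactly when $\sum n^{-m/2}$ converges.

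The conclusion of [2] suggests choosing $M$ dynamically, for numerical reasons. Theorem 5.1 shows that a growing $M$, with scale-free proposals, restores convergence to $\gamma^*$ for every fixed $N$.

Section 2 sets out the algorithm. Section 3 reviews earlier results, then proves freezing and a uniform upper bound. Section 4 finds the law of the frozen point and the matching lower bound. Section 5 treats a growing $M$, and Section 6 concludes.

## 2. The calibration problem and the algorithm

### 2.1. A simulated loss

Let $\Gamma\subset\mathbb R^m$ be compact, with normalized Lebesgue measure $\lambda$. For $\gamma\in\Gamma$, let $\ell_\gamma$ be the loss incurred on one scenario simulated under $\gamma$. In [2] it is a weighted squared pricing error plus an entropy penalty, and it is bounded by truncation. We rescale so that $0\le\ell_\gamma\le1$, and we put $L(\gamma)=\mathbb E\ell_\gamma$. Let $q_n(\gamma,\cdot)$ be proposal densities with respect to $\lambda$.

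**Assumption 2.1.** *Throughout the paper:*

- *the law of $\ell_\gamma$ is weakly continuous in $\gamma$;*
- *$L$ has a unique minimizer $\gamma^*$, interior to $\Gamma$, and for some positive definite $H$,*
$$L(\gamma)=L^*+\tfrac12(\gamma-\gamma^*)^\top H(\gamma-\gamma^*)+o(|\gamma-\gamma^*|^2);$$
- *$\sigma^2=\operatorname{Var}\ell_{\gamma^*}>0$;*
- *each $q_n$ is continuous on $\Gamma^2$, and $\sup q_n$ grows at most polynomially in $n$.*

The last condition covers truncated Gaussian random walks with fixed or polynomially decreasing variance.

### 2.2. The particle system

Fix constants $M_j>1$. A *fresh product of length $n$ at $\gamma$* is $\prod_{j\le n}(M_j-\ell_j)$, where the $\ell_j$ are independent copies of $\ell_\gamma$. A particle is a pair $(\gamma,W)$, where $W$ is its stored product.

**Algorithm 2.1. (Resampling-Markov algorithm)** Start from $N$ independent positions with law $\lambda$, and set $W=1$. At iteration $n\ge1$:

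1. **Reweighting.** Each particle draws a new loss at its position, sets $u_i=M_n-\ell_i$, and multiplies $W_i$ by $u_i$.
2. **Selection.** Resample $N$ particles multinomially, with weights proportional to the $u_i$.
3. **Move.** Each particle $(\gamma,W)$ draws $\gamma'\sim q_n(\gamma,\cdot)$ and a fresh product $W'$ of length $n$ at $\gamma'$. It moves to $(\gamma',W')$ with probability
$$1\wedge\frac{W'q_n(\gamma',\gamma)}{Wq_n(\gamma,\gamma')}.$$

For $M_j\equiv M$, this is Algorithm 3.2 of [2] with cooling schedule $J(n)=n$ and a uniform start. **We take $M_j\equiv M$ in Sections 3 and 4.**

## 3. Uniform convergence without mixing

### 3.1. Earlier results

The results of [1], recalled in [2], bound the error at a fixed iteration and the error in the frequency of visits to a fixed neighborhood of $\gamma^*$. They do not give the scale at which the optimum is located.

General time-uniform bounds come from stability of the underlying Feynman-Kac flow [7]. For annealing, Giraud and Del Moral [13] obtain stability by iterating the Metropolis kernel enough times. Del Moral, Gerber and Jasra [8] reach the rate $N^{-1/2}$ for time-homogeneous models under Lyapunov, ground-state and local density conditions. The finite-sample bounds of Le Fay, Chopin and Vihola [16] use spectral gaps or mixing times. Here one Metropolis step is made per iteration and its acceptance rate decays exponentially, so these results do not settle Problem 1.1.

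Several qualitative ingredients are known. The move is a pseudo-marginal step [3], and long products of noisy factors have a large relative variance [17]. Resampling without moves depletes the sample [11]. Without moves, the system is a Wright-Fisher model whose infinite-population limit was studied by Smerlak and Youssef [19]. To our knowledge, the rates and limit laws below are new.

### 3.2. Unnormalized measures

The constants $c,C$ may change from line to line but do not depend on $N$ or $n$. In Sections 3 and 4, $N$ is taken large enough.

Dividing the utilities by $M-L^*$ does not change the algorithm. We do so, and write $u_\gamma=(M-\ell_\gamma)/(M-L^*)$. Then $a\le u_\gamma\le b$ for constants $0<a\le1\le b$. Put
$$U(\gamma)=\mathbb Eu_\gamma,\qquad s=1-U,\qquad v=\mathbb Eu_{\gamma^*}^2=1+\frac{\sigma^2}{(M-L^*)^2}.$$
Thus $s(\gamma)\asymp|\gamma-\gamma^*|^2$.

Let $\mu_n$ be the law of $(\gamma,W)$ when $\gamma\sim\lambda$ and $W$ is a fresh product of length $n$. Set
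$$\nu_n(d\gamma,dw)=w\,\mu_n(d\gamma,dw),\qquad Z_n=\nu_n(1)=\lambda(U^n),\qquad \pi_n=\nu_n/Z_n.$$
The $\gamma$-marginal of $\pi_n$ is the target $U^n\lambda/Z_n$. For some $\omega>0$, the quadratic expansion of $L$ gives
$$\lambda(s\le x)\underset{x\to0}{\sim}\omega x^{m/2},\qquad \lambda(U^t)\asymp(1+t)^{-m/2},\qquad \pi_n(s>x)\le Ce^{-nx/2}.\tag{3.1}$$
When $m=2$, it also gives $Z_n\sim\omega/n$.

Define
$$V_n=\frac1{Z_n}\sum_{k=0}^nZ_k,\qquad T=T_N=\begin{cases}N,&m=1,\\ N/\log N,&m=2,\\ N^{2/m},&m\ge3.\end{cases}$$
The sequence $V_n$ is increasing, and has order $n$, $n\log n$ and $n^{m/2}$ in the three cases. Hence
$$V_n/N\le C(n+1)/T\qquad\text{for }n\le2T.\tag{3.2}$$

The move kernel $K_n$ is reversible for $\nu_n$. So $Q_nf(\gamma,w)=\mathbb E[u_\gamma K_nf(\gamma,wu_\gamma)]$ satisfies $\nu_{n-1}Q_n=\nu_n$.

Let $\pi_n^N$ be the empirical measure after iteration $n$, let $\mathcal F_n$ be the history, and let $\bar u_n$ be the average weight at that iteration. Put $Z_n^N=\bar u_1\cdots\bar u_n$ and $\nu_n^N=Z_n^N\pi_n^N$. Conditioning on the weights gives the classical identities
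$$\mathbb E[\nu_n^Nf\mid\mathcal F_{n-1}]=\nu_{n-1}^NQ_nf,\qquad \mathbb E\nu_n^N=\nu_n.\tag{3.3}$$

These identities and the next lemma remain true if some of the $K_n$ are replaced by the identity. The proof uses the standard martingale decomposition; see [7], and [5] for related variance bounds.

**Lemma 3.1.** *For measurable $g$ with $0\le g\le1$, and all $n$,*
$$\mathbb E\Big|\frac{\nu_n^Ng}{Z_n}-\pi_ng\Big|\le C\sqrt{\frac{V_n\,\pi_ng}{N}},\qquad \mathbb P\Big(Z_n^N<\frac{Z_n}2\Big)\le\frac{CV_n}N,\tag{3.4}$$
$$\mathbb E\pi_n^Ng\le2\pi_ng+CV_n/N.\tag{3.5}$$
*If $V_n\le N/(6b)$, then $\|Z_n^N\|_2\le2Z_n$.*

**Proof.** Let $0\le f\le1$. Given $\mathcal F_{k-1}$ and the weights, the new particles are i.i.d. The weights themselves are conditionally independent and at most $b$. Adding these two sources of variance gives
$$\operatorname{Var}(\nu_k^Nf\mid\mathcal F_{k-1})\le\frac{2b}N\,Z_{k-1}^N\,\nu_{k-1}^NQ_kf.\tag{3.6}$$
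Since $Q_k1=U\le1$, we may apply this to the martingale $k\mapsto\nu_k^N(Q_{k+1}\cdots Q_ng)$. Including the initial variance,
$$\operatorname{Var}(\nu_n^Ng)\le\frac{3b}N\sum_{k=0}^n\mathbb E[Z_k^N\,\nu_n^Ng]\le\frac{3b}N\|\nu_n^Ng\|_2\sum_{k=0}^n\|Z_k^N\|_2.$$

Put $\vartheta=3bV_n/N$ and suppose $\vartheta\le1/2$. Taking $g=1$ shows that $r=\max_{k\le n}\|Z_k^N/Z_k\|_2$ satisfies $r^2\le1+\vartheta r^2$. So $r\le2$.

Therefore $e=\|\nu_n^Ng/Z_n-\pi_ng\|_2$ satisfies $e^2\le2\vartheta(\pi_ng+e)$, whence $e\le\sqrt{2\vartheta\pi_ng}+2\vartheta$. The $L^1$ error is also at most $2\pi_ng$, so it is at most $2\sqrt{2\vartheta\pi_ng}$. Chebyshev's inequality with $g=1$ gives the second bound in (3.4).

Both bounds are trivial if $\vartheta>1/2$. Splitting on $\{Z_n^N\ge Z_n/2\}$ gives (3.5). ∎

### 3.3. A freezing theorem

Let $\rho=\max_\gamma(\mathbb E\sqrt{u_\gamma})^2$. Then $\rho<1$, because $U<1$ away from $\gamma^*$ and Jensen's inequality is strict at $\gamma^*$. For $A\subset\Gamma$, let $J_n(A)$ count the moves accepted at iteration $n$ that start or end in $A$.

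**Lemma 3.2.** *We have $\mathbb E[Z_n^NJ_n(\Gamma)]\le N\rho^n$ and $\mathbb E[Z_n^NJ_n(A)]\le Cn^C\rho^nN\lambda(A)$.*

**Proof.** Just before the move, the unnormalized empirical measure has mean $\nu_n$. Weighted by $Z_n^N$, the accepted moves from $\gamma$ to $\gamma'$ therefore have mean density
$$N\,\mathbb E\min\{Wq_n(\gamma,\gamma'),W'q_n(\gamma',\gamma)\}\le N\rho^n\sqrt{q_n(\gamma,\gamma')q_n(\gamma',\gamma)}$$
with respect to $\lambda\otimes\lambda$. Here $W,W'$ are independent fresh products, and we used $\min(x,y)\le\sqrt{xy}$. By Cauchy-Schwarz, the square root has integral at most one. It is also at most $Cn^C$. ∎

Let $n_0=\lceil C_0\log N\rceil$, with $C_0$ chosen below. The *stopped system* is Algorithm 2.1 with all moves after iteration $n_0$ suppressed.

Selection need not improve the mean utility, because random weights create a bias of order $1/N$, as in Gillespie [12]. We absorb this bias with an exponential scale function like that of Kimura [15].

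**Lemma 3.3.** *In the stopped system, let $z_n=\pi_n^N(s\le x)$. For $n_0\le k\le n$ and $t>0$, with $C$ independent of $x$ and $t$,*
$$\mathbb E(1-z_n)\le C\,\mathbb E(1-z_k),\qquad \mathbb P\Big(\sup_{j\ge k}(1-z_j)\ge t\,\Big|\,\mathcal F_k\Big)\le\frac{C(1-z_k)}t,$$
$$\mathbb P\Big(\max_{k\le j\le n}z_j\ge t\Big)\le\frac{C\,\mathbb Ez_n}t.$$

**Proof.** Condition on $\mathcal F_j$, with $j\ge n_0$, and write $z=z_j$. Let $S$ and $S'$ be the total weights inside and outside $\{s\le x\}$. Given the weights, $Nz_{j+1}$ is binomial with success probability $p=S/(S+S')$.

Apply Jensen's inequality in $S'$ and then Taylor's formula in $S$. The second derivative in $S$ is at least $-2Nb(1-z)/(Na)^3$, and $\operatorname{Var}S\le Nzb^2$. Hence
$$\mathbb Ep\ge\frac{\mathbb ES}{\mathbb ES+\mathbb ES'}-\frac{b^3z(1-z)}{a^3N}\ge z-\frac{b^3z(1-z)}{a^3N}.$$

Put $\kappa=4b^3/a^3$ and $h=\kappa/N\le1$. The function $\psi(z)=(e^{hz}-1)/(e^h-1)$ has $\psi''\ge h/2$ on $[0,1]$. Thus $\psi(z)\le z-hz(1-z)/4\le\mathbb Ep$. By Jensen's inequality,
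$$\mathbb Ee^{\kappa z_{j+1}}\ge\big(1+(e^h-1)\mathbb Ep\big)^N\ge e^{\kappa z}.$$

So $e^\kappa-e^{\kappa z_j}\asymp1-z_j$ is a nonnegative supermartingale, and $e^{\kappa z_j}-1\asymp z_j$ is a nonnegative submartingale. The claims follow from this and the maximal inequalities. ∎

**Theorem 3.1. (Freezing)** *Let Assumption 2.1 hold and $M_j\equiv M$. For $C_0$ large enough, with probability at least $1-C(\log N)^m/N$, no move is accepted after iteration $n_0$ and all particles eventually stay at one point $\gamma_\infty^N$.*

**Proof.** Consider first the stopped system, and put $\theta=\rho^{1/6}$. For large $C_0$, we have $\pi_{n_0}(U<\theta)\le1/N$. By Lemmas 3.1 and 3.3, outside an event of probability $CV_{n_0}/N$,
$$Z_{n_0}^N\ge Z_{n_0}/2\qquad\text{and}\qquad\pi_n^N(U\ge\theta)\ge\theta\quad\text{for all }n\ge n_0.$$
The second property implies $\pi_n^N(U)\ge\theta^2$.

Whenever $\pi_n^N(U)\ge\theta^2$, Taylor's formula gives
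$$\mathbb E[1/\bar u_{n+1}\mid\mathcal F_n]\le\theta^{-2}+C/N\le\theta^{-3}.$$
So $\theta^{3(n-n_0)}Z_{n_0}^N/Z_n^N$, stopped when $\pi_n^N(U)<\theta^2$, is a supermartingale. It exceeds $N$ with probability at most $1/N$. Outside an event of probability $CV_{n_0}/N$, we thus have
$$Z_n^N\ge\zeta_n:=\rho^{n/2}Z_{n_0}/(2N)\qquad\text{for all }n\ge n_0.$$

Couple the true and stopped systems until the first accepted move after $n_0$. If it occurs at iteration $n$, both systems have the same $Z_n^N$. By Lemma 3.2, the probability of such a move is at most
$$\frac{CV_{n_0}}N+\sum_{n>n_0}\frac{N\rho^n}{\zeta_n}\le\frac{C(\log N)^m}N$$
for large $C_0$. Finally, each selection gives all particles the same parent with probability at least $N^{1-N}$. So the stopped system almost surely collapses to a point. ∎

Write $\delta_N=(\log N)^m/N$. Since $\delta_N=o(T^{-1/2})$, it suffices to prove the remaining results of Sections 3 and 4 for the stopped system. **We work with that system from now until Section 5.** Put
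$$R_N=T\,s(\gamma_\infty^N)=T\,\frac{L(\gamma_\infty^N)-L^*}{M-L^*}.$$

### 3.4. A uniform upper bound

**Proposition 3.1.** *For every 1-Lipschitz $f$ on $\Gamma$ and every $n$,*
$$\mathbb E|\pi_n^Nf-\pi_nf|\le CT^{-1/2}.$$
*Moreover, $\mathbb E\sqrt{R_N}\le C$.*

**Proof.** We may assume $f(\gamma^*)=0$, so that $|f|\le C\sqrt s$. Let $G_n=\{Z_n^N\ge Z_n/2\}$. For $x\ge1$, put
$$k(x)=n_0\vee\lceil Tx^{-3/2}\rceil,\qquad \chi(x)=x^{-3/2}+\delta_N.$$
By (3.1) and (3.2), both $V_{k(x)}/N$ and $\pi_{k(x)}(s>x^2/T)$ are at most $C\chi(x)$. Lemmas 3.1 and 3.3 then give
$$\mathbb E\pi_n^N(s>x^2/T)\le C\chi(x)\ \text{ if }n\ge k(x),\qquad \mathbb P(G_n^c)\le C\chi(x)\ \text{ if }n<k(x).$$
Integrating over $1\le x\le\sqrt T$ yields
$$\mathbb E\pi_n^N(\sqrt s)\le CT^{-1/2}\ \text{ for }n\ge T,\qquad \mathbb E[\pi_n^N(\sqrt s);G_n^c]\le CT^{-1/2}\ \text{ for all }n.\tag{3.7}$$
Since $\pi_n(\sqrt s)\le C/\sqrt{n+1}$, this settles the case $n\ge T$. Letting $n\to\infty$ bounds $\mathbb E\sqrt{R_N}$.

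Now let $n<T$. On $G_n$,
$$|\pi_n^Nf-\pi_nf|\le2\Big|\frac{\nu_n^Nf}{Z_n}-\pi_nf\Big|+2|\pi_nf|\,\Big|\frac{Z_n^N}{Z_n}-1\Big|.$$
Apply (3.4) to $g=1$ and to the indicators of the level sets of $f^+$ and $f^-$. By (3.1),
$$\int_0^\infty\sqrt{\pi_n(|f|>t)}\,dt\le C/\sqrt{n+1}.$$
So the contribution of $G_n$ is at most $C\sqrt{V_n/(N(n+1))}\le CT^{-1/2}$. On $G_n^c$, use (3.7) and $|\pi_nf|\,\mathbb P(G_n^c)\le C\sqrt{n+1}/T$. ∎

## 4. The law of the frozen point

### 4.1. Extinction and takeover of the best particles

Fix $x>0$ and put
$$A=\{s\le x/T\},\qquad X_n=N\pi_n^N(A),\qquad Y_n=Z_n^NX_n,\qquad \widehat Y_n=N\nu_n^N(\mathbf 1_AU^{-n}).$$
Then $Y_n\le\widehat Y_n$ and $\mathbb E\widehat Y_n=N\lambda(A)$. From time $n_0$ on, $Y$ is a supermartingale and $\widehat Y$ is a martingale. Also, $R_N\le x$ implies $X_n>0$ for every $n\ge n_0$.

**Lemma 4.1. (Extinction)** *Let $n_0\le k<n$ and $\tau=\sum_{j=k}^{n-1}Z_j$. With $C$ independent of $x$,*
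$$\mathbb P(X_n>0)\le\mathbb E\big[1\wedge C\sqrt{Y_k/\tau}\big]+C\pi_n(A)+C\sqrt{V_n/N}.$$

**Proof.** Suppose $1\le X_j\le Na/(2b)$, and let $S$ be the total weight in $A$ at the next iteration. Given the weights, $X=X_{j+1}$ is binomial with mean $\mu=S/\bar u_{j+1}\asymp X_j$ and success probability at most $1/2$.

Its variance is at least $\mu/2$ and its fourth central moment is at most $C\mu^2$. Hölder's inequality gives $\mathbb E|X-\mu|\ge c\sqrt\mu$. By Cauchy-Schwarz,
$$2\mu-2\sqrt\mu\,\mathbb E\sqrt X=\mathbb E(\sqrt X-\sqrt\mu)^2\ge\frac{(\mathbb E|X-\mu|)^2}{4\mu}\ge c.$$
So $\mathbb E\sqrt X\le\sqrt\mu-c/\sqrt\mu$. Multiply by $\sqrt{Z_{j+1}^N}$ and average over the weights, using $\mathbb ES\le X_j$:
$$\mathbb E\big[\sqrt{Y_{j+1}}\mid\mathcal F_j\big]\le\sqrt{Y_j}-cZ_j^N/\sqrt{Y_j}.$$
Since $\sqrt Y$ is a supermartingale in any case, the sum
$$\Sigma=\sum_{j=k}^{n-1}Z_j^NY_j^{-1/2}\,\mathbf 1\{1\le X_j\le Na/(2b)\}$$
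satisfies $\mathbb E[\Sigma\mid\mathcal F_k]\le C\sqrt{Y_k}$.

If $X_n>0$, at least one of the following holds, with $j$ ranging over $k\le j<n$:
$$\max_jY_j>\tau,\qquad \Sigma\ge\sqrt\tau/2,\qquad \max_jX_j>\frac{Na}{2b},\qquad \sum_jZ_j^N<\frac\tau2.$$
Given $\mathcal F_k$, the first two events have probability at most $C\sqrt{Y_k/\tau}$. The third is controlled by Lemma 3.3 and (3.5), and the fourth by (3.4). ∎

For $m\ge2$, let $\Lambda=NT^{-m/2}$. This equals $\log N$ for $m=2$ and $1$ for $m\ge3$, and $N\lambda(A)\sim\omega x^{m/2}\Lambda$. We use the following convention.

- For $m=2$, $\overline{\lim}$ means $\limsup_N$, with $k=n_1:=\lfloor N/\log^2N\rfloor$.
- For $m\ge3$, $\overline{\lim}$ means $\limsup_k\limsup_N$.

Let $D_k$ be the event that some move accepted after iteration $k$ starts or ends in $A$. Then
$$\overline{\lim}\ \mathbb P(D_k)=0.\tag{4.1}$$
For $m=2$, this holds because $n_1>n_0$. For $m\ge3$, Lemmas 3.1 and 3.2 give
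$$\mathbb P(D_k)\le\sum_{k<j\le n_0}\Big(\frac{CV_j}N+\frac{Cj^C\rho^jN\lambda(A)}{Z_j}\Big).$$

**Lemma 4.2. (Takeover)** *Let $m\ge2$, $x'>x$ and $\delta>0$. Then $\overline{\lim}\ \mathbb P(Y_k>\delta\Lambda,\ R_N>x')=0$.*

**Proof.** Fix $t\ge1$ and put $n=\lceil tT\rceil$. Let $(\mathcal M_j)_{j\ge k}$ be $\widehat Y$, stopped just before the first move stage that realizes $D_k$. It is a nonnegative martingale with mean $O(\Lambda)$, and it equals $\widehat Y$ outside $D_k$.

For $j\le n$, the function $\mathbf 1_AU^{-j}$ is bounded by a constant depending on $t$ and $x$. So (3.6), applied without the move, gives
$$\langle\mathcal M\rangle_n\le C_{t,x}\max_j\mathcal M_j\sum_{j=k}^nZ_j^N.$$
By Doob's inequality, $\max_j\mathcal M_j/\Lambda$ is tight, uniformly in $k$. The mean of $\Lambda^{-1}\sum_{j=k}^nZ_j^N$ is $O(\log\log N/\log N)$ for $m=2$, and $O(k^{1-m/2})$ for $m\ge3$.

Hence $\langle\mathcal M\rangle_n/\Lambda^2$ tends to zero in probability along $\overline{\lim}$. By Lenglart's inequality, so does $(\mathcal M_n-\mathcal M_k)/\Lambda$. Together with (4.1), this shows that outside a negligible event,
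$$Y_k>\delta\Lambda\quad\Longrightarrow\quad Y_n\ge(1-x/T)^n\widehat Y_n\ge\delta\Lambda e^{-tx}/3.$$

Put $B=\{s>x'/T\}$ and $x''=(x+x')/2$. On $B$, we have $U^n\le e^{-tx''}U^{(1-x''/x')T}$. Thus $N\,\mathbb E\nu_n^N(B)\le C\Lambda e^{-tx''}$, with $C$ independent of $t$. By Lemma 3.3,
$$\mathbb P(R_N>x'\mid\mathcal F_n)\le C\pi_n^N(B)\le CN\nu_n^N(B)/Y_n.$$
The limit in the statement is therefore at most $C\delta^{-1}e^{-t(x''-x)}$. Let $t\to\infty$. ∎

### 4.2. A limit theorem

For the true algorithm, define $\gamma_\infty^N\in\Gamma$ arbitrarily on the exceptional event of Theorem 3.1.

**Theorem 4.1. (Law of the frozen point)** *Let Assumption 2.1 hold and $M_j\equiv M$. As $N\to\infty$:*

1. *If $m=1$, the laws of $R_N$ are tight in $(0,\infty)$.*
2. *If $m=2$, then $\mathbb P(R_N>x)\to e^{-2x/v}$ for $x>0$. Equivalently, $\frac N{\log N}\big(L(\gamma_\infty^N)-L^*\big)$ converges in law to an exponential variable with mean*
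$$\frac12\Big(M-L^*+\frac{\sigma^2}{M-L^*}\Big).$$
3. *If $m\ge3$, then $\mathbb P(R_N>x)\to\exp(-c_*x^{m/2})$ for $x>0$. The constant $c_*\in(0,\infty)$ may depend on the loss, $\Gamma$, $M$ and the proposals.*

The limit in dimension two does not depend on the proposals, on $\Gamma$ or on the Hessian.

**Proof.** Proposition 3.1 gives tightness at infinity in every dimension.

*Dimension one.* For $x<1$, apply Lemma 4.1 with $k=n_0$ and $n=\lceil\sqrt x\,N\rceil$. For large $N$,
$$\tau\asymp x^{1/4}\sqrt N,\qquad \mathbb EY_k\le C\sqrt{xN},\qquad \pi_n(A)\le Cx^{3/4},\qquad V_n/N\le C\sqrt x.$$
Hence $\limsup_N\mathbb P(R_N\le x)\le Cx^{1/8}$.

*Dimension two.* For $0\le t\le1$, put $j(t)=n_0\vee\lfloor n_1^t\rfloor$ and $\Phi_t^N=\widehat Y_{j(t)}/\log N$. Since $n_1/T\to0$, we have $U^{-j}\to1$ uniformly on $A$ for $j\le n_1$. We claim that $\Phi^N$ converges in law to the Feller diffusion
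$$d\Phi_t=\sqrt{v\omega\Phi_t}\,d\mathsf B_t,\qquad \Phi_0=\omega x,\tag{4.2}$$
where $\mathsf B$ is a Brownian motion. Its martingale problem is well posed, and $\mathbb P(\Phi_t=0)=e^{-2x/(vt)}$.

We use [10, Chapter 7, Theorem 4.1]. For the martingales $\Phi^N$, stopped on reaching an arbitrary level $r$, it requires three conditions:

- (a) $\Phi_0^N\to\omega x$ in probability;
- (b) $\sup_t|\langle\Phi^N\rangle_t-v\omega\int_0^t\Phi^N_{t'}\,dt'|\to0$ in probability, up to the stopping time;
- (c) the largest squared jump of $\Phi^N$ and the largest jump of its bracket tend to zero in mean.

For (a), the mean of $Y_{n_0}$ is asymptotic to $\omega x\log N$. By (3.4), its relative $L^1$ error is at most
$$C\sqrt{\frac{V_{n_0}}{N\pi_{n_0}(A)}}=O\Big(\sqrt{\frac{\log\log N}{\log N}}\Big).$$

For (b), let $f_i=(\mathbf 1_AU^{-j-1})(\gamma_i)$, where the $\gamma_i$ are the positions at time $j$. Given the weights, $\widehat Y_{j+1}/Z_j^N$ has mean $\sum_if_iu_i$ and variance
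$$\bar u_{j+1}\sum_if_i^2u_i-\frac1N\Big(\sum_if_iu_i\Big)^2.$$
On $A$, the variance of $u_\gamma$ tends uniformly to $v-1$. Averaging over the weights gives
$$\operatorname{Var}(\widehat Y_{j+1}\mid\mathcal F_j)=Z_j^N\widehat Y_j\Big(v+o(1)+O\big(\pi_j^N(s)+\pi_j^N(A)\big)\Big).$$
Replace the right side by $vZ_j\widehat Y_j$. The total error in the stopped bracket of $\Phi^N$ is at most
$$\frac{Cr}{\log N}\sum_{j<n_1}\Big(|Z_j^N-Z_j|+o(1)Z_j+\nu_j^N(s)+\nu_j^N(A)\Big).$$
Its mean tends to zero, by (3.4) and the relations
$$\sum_{j<n_1}Z_j=O(\log N),\qquad \frac{V_{n_1}}N\to0,\qquad \sum_j\nu_j(s)\le1,\qquad n_1\lambda(A)\to0.$$
Now $Z_j\sim\omega/j$. The function $j(t)$ spends time $(1+o(1))/(j\log N)$ at each $n_0<j<n_1$, and time $o(1)$ at $n_0$. This proves (b).

For (c), the increment of $\widehat Y$ is $Z_j^N$ times a sum of two terms. One is a centered sum of $X_j$ independent bounded variables. The other, given the weights, is $\bar u_{j+1}$ times the centered sum of $N$ i.i.d. bounded variables, each nonzero with probability $O(X_j/N)$. Both terms have fourth moment $O(X_j^2)$.

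Before stopping, the conditional fourth moment of a jump of $\Phi^N$ is therefore at most $Cr^2(Z_j^N)^2/\log^2N$. The same bound holds for the squared jump of the bracket. Lemma 3.1 gives $\sum_{j<n_1}\mathbb E(Z_j^N)^2\le C$, and (c) follows. This proves the claim.

Now apply Lemma 4.1 with $k=j(t)$ and $n=n_1$, for $0<t<1$. Then $\tau\sim\omega(1-t)\log N$ and $\pi_{n_1}(A)\to0$, so
$$\limsup_N\mathbb P(R_N\le x)\le\mathbb E\Big[1\wedge C\sqrt{\Phi_t/(1-t)}\Big]\le1-e^{-2x/(vt)}.$$
Let $t\uparrow1$. In the other direction, Lemma 4.2 gives $\liminf_N\mathbb P(R_N\le x')\ge\mathbb P(\Phi_1>\delta)$ for $x'>x$. Letting $\delta\downarrow0$ and then $x\uparrow x'$ completes this case.

*Dimension at least three.* Let $W_j^*$ be a fresh product of length $j$ at $\gamma^*$. The acceptance probability from $(\gamma^*,w)$ is
$$\alpha_j(w)=\int\min\Big\{q_j(\gamma^*,\gamma'),\frac{w'}wq_j(\gamma',\gamma^*)\Big\}\,\mu_j(d\gamma',dw').$$
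Define a branching process whose individuals carry marks. It starts with a Poisson number of individuals of mark $1$, with mean $\omega x^{m/2}$. At step $j$:

- an individual of mark $w$ draws a copy $u$ of $u_{\gamma^*}$, and is replaced by a Poisson$(uZ_{j-1}/Z_j)$ number of children of mark $wu$;
- each child is killed with probability $\alpha_j$ evaluated at its mark;
- immigrants arrive as a Poisson process with intensity $\omega x^{m/2}Z_j^{-1}w\,\alpha_j(w)\,\mathbb P(W_j^*\in dw)$.

Write $\mathcal X_j$ for its size. At each fixed time, the point measure of the stored products of the particles in $A$ converges in law to the point measure of these marks. We check this by induction, time zero being the Poisson limit of the binomial law.

By Lemma 3.1, $\bar u_j\to Z_j/Z_{j-1}$ in probability, and the empirical measure before the move converges to $\pi_j$. The number of particles in $A$ is tight, and their weights converge in law to independent copies of $u_{\gamma^*}$. Their multinomial offspring numbers thus converge to the stated Poisson variables.

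By continuity, a particle in $A$ with product $w$ moves with probability $\alpha_j(w)+o(1)$, and it moves within $A$ with probability $O(1/N)$. A particle $(\gamma,w)$ outside $A$ enters it, with product in $dw'$, with probability
$$\lambda(A)\Big[\min\Big\{q_j(\gamma,\gamma^*),\frac{w'}wq_j(\gamma^*,\gamma)\Big\}\mathbb P(W_j^*\in dw')+o(1)\Big].$$
This holds against continuous test functions, uniformly in $(\gamma,w)\in\Gamma\times[a^j,b^j]$. The moves are conditionally independent. Summing over the particles and applying the law of rare events gives the stated immigration, which completes the induction.

In the branching process, the mean measure of the marks at time $j$ is $\omega x^{m/2}Z_j^{-1}w\,\mathbb P(W_j^*\in dw)$, by induction on $j$. So killings and immigrants at step $j$ have the same mean number. As in Lemma 3.2, it is $O(j^C\rho^j)$. Almost surely, there are finitely many of each.

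The initial individuals and the immigrants together form a finite Poisson process with intensity proportional to $x^{m/2}$. Their families are independent, with laws that do not depend on $x$. Hence, for some $c_*\in[0,\infty)$,
$$\mathbb P(\mathcal X_j=0\text{ for all large }j)=\exp(-c_*x^{m/2}).\tag{4.3}$$

Next, almost surely either $\mathcal X_j=0$ eventually or $\lim_jZ_j\mathcal X_j>0$. This is a Kesten-Stigum property (compare [14]), and we prove it directly. It suffices to treat the process without killing or immigration, started at an arbitrary time.

In that process, $\mathcal Y_j=Z_j\mathcal X_j$ is a martingale whose increments have conditional variance at most $vZ_j\mathcal Y_j$. Put $\tau_j=\sum_{i\ge j}Z_i<\infty$. The second moment inequality, and the proof of Lemma 4.1 with Poisson variables, give respectively
$$\mathbb P(\mathcal Y_\infty>0\mid\mathcal X_j)\ge\frac{\mathcal Y_j}{\mathcal Y_j+v\tau_j},\qquad \mathbb P(\text{survival}\mid\mathcal X_j)\le C\sqrt{\mathcal Y_j/\tau_j}.$$
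By Lévy's zero-one law, the first bound forces $\mathcal Y_j/\tau_j\to0$ on $\{\mathcal Y_\infty=0\}$. The second then forces extinction.

Finally, $\mathbb P(R_N\le x)\le\mathbb P(X_k>0)+\mathbb P(D_k)$. So (4.1) and (4.3) give
$$\limsup_N\mathbb P(R_N\le x)\le1-\exp(-c_*x^{m/2}).$$
Lemma 4.2 gives $\liminf_N\mathbb P(R_N\le x')\ge\mathbb P(\lim_jZ_j\mathcal X_j>\delta)$. Letting $\delta\downarrow0$ and $x\uparrow x'$ yields the matching lower bound. Tightness at infinity forces $c_*>0$. ∎

### 4.3. The exact uniform rate

**Theorem 4.2. (Exact accuracy)** *Let Assumption 2.1 hold and $M_j\equiv M$. For all large $N$,*
$$cT_N^{-1/2}\le\sup_{f}\ \sup_{n\ge0}\ \mathbb E|\pi_n^Nf-\pi_nf|\le CT_N^{-1/2},$$
*where $f$ ranges over the 1-Lipschitz functions on $\Gamma$. Moreover, $\mathbb E|\gamma_\infty^N-\gamma^*|\asymp T_N^{-1/2}$.*

**Proof.** The upper bounds are in Proposition 3.1. By Theorem 4.1, there is $x>0$ with $\mathbb P(R_N>x)\ge1/2$ for all large $N$. Hence $\mathbb E|\gamma_\infty^N-\gamma^*|\ge cT^{-1/2}$. Take $f(\gamma)=|\gamma-\gamma^*|$ and let $n\to\infty$. ∎

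Some regularity of $f$ is necessary. For $f(\gamma)=1\wedge N|\gamma-\gamma^*|$, Theorem 4.1 shows that $\sup_n\mathbb E|\pi_n^Nf-\pi_nf|\to1$. So the bound of [2, Theorem 4.4], whose constant is common to all continuous $f$ with $|f|\le1$, does not extend to the Metropolis-Hastings step.

## 5. A practical remedy: a growing constant

Freezing occurs because the noise in $\log W$ has variance of order $n$. Taking $M_j$ of order $\sqrt j$ reduces this variance to $O(\log n)$, while the inverse temperature still grows like $\sqrt n$. The factors then resemble the multiplicative updates of [6]. Noisy annealing by averaging a growing number of simulations is studied in [4].

We use scale-free proposals, an idea known from blind search [9]:
$$q_n(\gamma,\gamma')\ge\frac{c}{\log(n+1)}\Big(|\gamma-\gamma'|+\frac1n\Big)^{-m}.\tag{5.1}$$
The density proportional to $(|\gamma-\gamma'|+1/n)^{-m}$ satisfies both (5.1) and Assumption 2.1. With a constant $M$, it therefore still freezes.

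**Theorem 5.1. (Convergence for any number of particles)** *Let Assumption 2.1 and (5.1) hold, and take $M_j=3\sqrt j$. There is $C$ such that, for all $N\ge1$ and $n\ge2$,*
$$\mathbb E\,\pi_n^N(L)-L^*\le\frac{C\log^3n}{\sqrt n}.$$

**Proof.** Divide the $j$-th factor by $M_j-L^*$. It becomes $1-\eta_j(\ell-L^*)$, with $\eta_j=1/(M_j-L^*)\le1/2$. Put
$$\Delta=L-L^*,\qquad \beta_n=\sum_{j\le n}\eta_j\asymp\sqrt n,\qquad B_n=\sum_{j\le n}\eta_j^2\le C\log n.$$
Call $\mathcal E=-\log W$ the energy of a particle. For $|z|\le1/2$, we have $z\le-\log(1-z)\le z+z^2$. With Hoeffding's lemma, this shows that a fresh product of length $n$ at $\gamma$ satisfies
$$0\le\mathcal E-\beta_n\Delta(\gamma)-\xi\le B_n,\qquad \mathbb Ee^{t\xi}\le e^{t^2B_n/8}\quad(t\in\mathbb R),\tag{5.2}$$
where $\xi=\sum_j\eta_j(\ell_j-L(\gamma))$. The identities (3.3) hold with the new factors. Define
$$r_n=\mathbb E\pi_n^N(\Delta),\qquad e_n=\mathbb E\pi_n^N(\mathcal E^+),\qquad x_n=\max_{j\le n}\beta_jr_j,\qquad e_n^*=\max_{j\le n}e_j.$$

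*Step 1: the energy controls the loss.* For $t\ge1$, let $F=t\beta_n\Delta-(t-1)\mathcal E$. By (5.2),
$$\nu_n(e^F)=\mu_n\big(e^{t(\beta_n\Delta-\mathcal E)}\big)\le e^{t^2B_n/8}.$$
By (3.3) and two applications of Jensen's inequality,
$$\mathbb E\log Z_n^N+\mathbb E\pi_n^N(F)\le t^2B_n/8.$$
Also $-\mathbb E\log\bar u_j\le\eta_jr_{j-1}+\eta_j^2$. Therefore
$$\beta_nr_n\le e_n+\frac1t\sum_{j\le n}\eta_jr_{j-1}+2tB_n.$$
The sum is at most $1+C_1x_n\log n$, for a constant $C_1\ge1$. Apply the inequality at every index up to $n$, with $t=2C_1\log n$. This gives
$$x_n\le2e_n^*+C\log^2n.\tag{5.3}$$

*Step 2: comparison with one particle.* Let $n$ be large. Put $d=\lceil D\log^2n\rceil$ and $k=n-d$, with $D$ chosen below. Let $P_j$ be the transition of the algorithm with $N=1$. All weights at iteration $j$ lie in $[1-\eta_j,1+\eta_j]$. So, for $f\ge0$,
$$\mathbb E[\pi_j^Nf\mid\mathcal F_{j-1}]\le\frac{1+\eta_j}{1-\eta_j}\,\pi_{j-1}^NP_jf.$$
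Since $\beta_n-\beta_k\to0$, it follows that
$$e_n\le2\,\mathbb E\pi_k^N(P_{k+1}\cdots P_n\mathcal E^+).\tag{5.4}$$

*Step 3: one particle lowers its energy.* Start it at time $k$ from position $\gamma_0$ and energy $\mathcal E_0$. Call a step *regular* if its proposal $(\gamma',\mathcal E')$ satisfies
$$|\mathcal E'-\beta_k\Delta(\gamma')|\le C_2\log n$$
and the uniform variable in its acceptance test exceeds $n^{-2}$. For large $C_2$, (5.2) shows that each step is irregular with conditional probability at most $2n^{-2}$.

The logarithm of the ratio of the proposal densities is $O(\log n)$. So there is $C_3$ such that a regular step raises the energy by at most $C_3\log n$. After any step, accepted or not, the energy is also at most $\mathcal E'+C_3\log n$. Put
$$h=\mathcal E_0^++\beta_k\Delta(\gamma_0)+(C_2+C_3)\,d\log n.$$

As long as all steps are regular, the current position satisfies $\beta_k\Delta\le h$. It is then within distance $C\delta$ of $\gamma^*$, where $\delta=1\wedge\sqrt{h/\beta_k}\ge1/n$. For small $c$, the ball of radius $c\delta$ about $\gamma^*$ lies in $\Gamma$ and satisfies $\beta_k\Delta\le h/12$. By (5.1), each proposal falls in this ball with probability at least $c_1/\log n$, where $c_1$ does not depend on $D$.

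Take $D=1/c_1$. With probability at least $1-2/n$, all $d$ steps are regular and some proposal falls in the ball. The final energy is then at most $h/12+C\log^3n$. In every case it is at most $\beta_n+B_n\le C\sqrt n$. Inserting these bounds in (5.4) gives
$$e_n\le\tfrac16(e_k+\beta_kr_k)+C\log^3n.$$

For the finitely many small indices, $e_n$ is bounded uniformly in $N$. With (5.3), we obtain
$$e_n^*\le\tfrac16(e_n^*+x_n)+C\log^3n\le\tfrac12e_n^*+C\log^3n.$$
So $e_n^*$ and $x_n$ are both $O(\log^3n)$, and $r_n\le x_n/\beta_n$ proves the theorem. ∎

## 6. Conclusion

Under Assumption 2.1, the resampling-Markov algorithm with linear cooling converges uniformly in time for Lipschitz test functions, even though its moves stop. When $M$ is constant, the number of particles sets a limit on its accuracy that further iterations cannot remove. With ten parameters, a dimension mentioned in [2], halving the asymptotic error takes about a thousand times as many particles. A growing $M$ with scale-free proposals removes this limit and uses the same number of simulations per iteration.

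In dimension one we have found the exact order but not a limit law, and we do not claim that the rate in Theorem 5.1 is optimal. Our results do not cover moves that reuse the stored scenarios. Nor do they cover the general algorithm of [2], which has an extra importance sampling step and was used in its numerical study.
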